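# Reachable Wells of Nonconvex Empirical Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well of a loss landscape is an almost critical point around which the bulk of the Hessian spectrum stays positive. The marginal stability conjecture predicts that efficient algorithms miss the wells of glassy landscapes. We determine which wells can be reached in multi-index empirical risk minimization with $n$ Gaussian samples in dimension proportional to $n$. The algorithm is arbitrary, except that it accesses the data matrix through at most $\delta n$ adaptive matrix–vector products. We prove that, outside an exponentially small event, any well it finds is close to one of boundedly many points that do not depend on the algorithm. These points are message passing iterates attached to solutions of the replica symmetric equations that satisfy the replicon condition. Conversely, each such solution yields a well. For a periodic loss we compute the resulting threshold and show that the linear bound on the number of products has the optimal order.

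**Contents.** 1. Introduction. 2. Wells of the empirical risk. 3. Gaussian representation of adaptive queries. 4. Identification of the reachable wells. 5. A periodic loss with random labels.

## 1 Introduction

### 1.1 Wells and marginal stability

Robust regression, phase retrieval, and the training of the first layer of a narrow neural network all lead to minimizing a function
$$
L(W)=\frac1n\sum_{i=1}^n\ell(W^\top x_i,y_i)+\frac\lambda2\|W\|_F^2, \tag{1.1}
$$
where $W$ has a fixed number $r$ of columns and $\ell$ need not be convex. When the dimension is proportional to $n$, the landscape can have many local minima. One then wants to know which of them training can reach.

Statistical physics predicts that descent in a glassy landscape approaches *marginal* states, where the Hessian spectrum touches zero, even if deeper wells exist [7]. This picture underlies the analysis of gradient flow in phase retrieval in [19]. Behrens, Arpino, Kivva, and Zdeborová [3] conjectured that marginal stability is a consequence of computational hardness, and so should not depend on the dynamics. Huang and Sellke proved low-degree hardness for gapped states of the Sherrington–Kirkpatrick model. For continuous variables they obtained the following result.

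**Theorem 1.1** (Huang and Sellke [11, Theorem 1.3]). *Let $H_N$ be a spherical mixed $p$-spin Hamiltonian without external field. For every $\gamma>0$ there is $\delta>0$ with the following property. Run Langevin dynamics for a fixed time at a fixed temperature, from an independent initial point. The probability that it ends at a point with spherical gradient of norm at most $\delta\sqrt N$, and with all but $\delta N$ Hessian eigenvalues below $-\gamma$, is exponentially small in $N$.*

They ask about broader classes of algorithms and about external fields, whose presence can make some wells easy to find. Both issues arise for (1.1). Labels act as a field, and convex losses have wells that are easy to find. The conjecture therefore takes the form of a classification problem: *which wells of (1.1) can be reached, whatever the optimizer?*

Existing results approach this question from two sides. On the static side, Vilucchio et al. [23] prove the replica symmetric formula for global minimizers of single-index risks under a replicon condition. Kac–Rice methods [1, 14, 15] bound or compute the expected number of local minima, and [15] gives sufficient conditions, at large sample ratio, for all of them to be replica symmetric.

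On the algorithmic side, Montanari and Zhou [16] study the errors attainable by efficient iterative algorithms. Dynamical mean-field theory describes gradient methods for bounded time [6, 9], and [6] links exponentially convergent solutions of the limiting equations to the static ones. General state evolution bounds reach $o(\log n/\log\log n)$ iterations [18]. Much longer horizons are known for particular message passing iterations [13]. None of these results excludes that an optimizer wanders for a polynomial number of steps and then falls into a well of a different kind.

### 1.2 Reaching wells by matrix–vector products

We solve the classification problem for all algorithms that use up to $\delta n$ products with the data matrix or its transpose. No continuity or stability is required of the algorithm. The class contains gradient descent with any step sizes, momentum methods, Adam, minibatch SGD, discretized Langevin dynamics, and Newton–Krylov methods. The argument consists of five results.

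**1. Curvature at a well.** The inverse Hessian at a well determines an $r\times r$ matrix $S$. Proposition 2.9 shows that the proximal map of $\ell$ with parameter $S$ is regular and that an empirical replicon inequality holds.

**2. Gaussian representation of the queries.** On the explored subspaces, the data matrix splits into two parts made of independent Gaussian vectors. In Section 3 we prove laws of large numbers for these vectors, uniformly over everything that the algorithm can build from them.

**3. Loss of memory.** The dependence of the output on the history of the algorithm is recorded by coefficients that solve a triangular nonlinear system. Gronwall's inequality would lose a factor exponential in the number of queries. Proposition 4.1, the main step, shows that at a well the system is contracting on each of boundedly many time intervals, separated by single steps. The coefficients are therefore negligible.

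**4. Identification of the reachable wells.** Theorem 2.6 shows that a well found by the algorithm is close to a message passing iterate attached to a stable replica symmetric solution. Every stable solution gives a well in this way. In particular, finding a well takes either boundedly many queries or at least linearly many.

**5. Sharpness.** In Section 5 we give a model whose global minimizer is a well, and in which finding any well takes $\Theta(n)$ queries.

Our lower bounds are unconditional, but they say nothing about polynomial-time algorithms that read the whole matrix. We also reveal to the algorithm the hidden subspace on which the labels depend. This strengthens the negative results. The positive result uses that subspace, unless the labels are pure noise.

**Notation.** We write $\|\cdot\|$ for the operator norm and $\langle\cdot\rangle$ for the average over the sample index $i\le n$. For a matrix $U$ with rows $u_1,\dots,u_n$ we set $\|U\|_n=\|U\|_F/\sqrt n$. Functions act on such matrices row by row, and we often omit the label argument. Error terms $O(\eta)$ are measured in $\|\cdot\|_n$ for these matrices and in $\|\cdot\|_F$ otherwise. For an $rd\times rd$ matrix, $\operatorname{tr}_d$ is the $r\times r$ matrix of the traces of its $d\times d$ blocks.

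An event holds *with overwhelming probability* (w.o.p.) if it has probability at least $1-e^{-cn}$ for $n\ge n_0$, with $c>0$ and $n_0$ independent of the algorithm. In deterministic estimates, $c$ and $C$ depend only on the model and on the parameters $\gamma,\kappa$ below. We use the standard concentration inequalities and Gaussian singular value bounds of [22].

## 2 Wells of the empirical risk

### 2.1 Assumptions and main result

Fix $r\ge1$, $r_0\ge0$ and $\lambda\in\mathbb R$. We assume the following.

- **(A1)** The pairs $(x_i,y_i)$ are i.i.d. The vector $x_i=(z_i,g_i)\in\mathbb R^{r_0}\times\mathbb R^d$ is standard Gaussian, and $g_i$ is independent of $(z_i,y_i)$. The law of $(z_i,y_i)$ is fixed, and $\mathcal Y\subseteq\mathbb R$ is the support of $y_i$.
- **(A2)** $n/d\to\alpha\in(0,\infty)$.
- **(A3)** The derivatives $\nabla\ell$ and $\nabla^2\ell$ in the first variable are continuous on $\mathbb R^r\times\mathcal Y$. The functions $\nabla\ell(0,\cdot)$ and $\nabla^2\ell$ are bounded, and $\nabla^2\ell(\cdot,y)$ is Lipschitz uniformly in $y$.

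Up to a rotation, (A1) says that the label depends on $r_0$ linear features. Condition (A3) covers Tukey and Cauchy regression. It also covers two-layer tanh networks with fixed output weights, bounded labels, and square or logistic loss.

Write the data matrix as $X=[Z\ G]$ and the parameter as $W=\binom M\Theta$, with $G\in\mathbb R^{n\times d}$ and $\Theta\in\mathbb R^{d\times r}$. Fix $C_0$ such that $\|X\|\le C_0\sqrt n$ w.o.p. Given $W$, set
$$
u_i=W^\top x_i,\qquad v_i=\nabla\ell(u_i,y_i),\qquad D_i=\nabla^2\ell(u_i,y_i),
$$
and let $U,V$ have rows $u_i,v_i$. Then $\nabla L(W)=\frac1nX^\top V+\lambda W$, and the $\Theta$-block of the Hessian is
$$
\mathbf H=\lambda I+\frac1n\sum_iD_i\otimes g_ig_i^\top. \tag{2.1}
$$

**Definition 2.1.** A *query algorithm* receives $Z$, the labels, and an independent random seed. A query asks for $Ga$ or $G^\top b$, for a vector of the algorithm's choice. The queries and the output $W$ are arbitrary measurable functions of the information received so far.

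A product with $X$ or $X^\top$ costs one query, and a full or minibatch gradient costs $2r$.

**Definition 2.2.** For $\gamma\in(0,1)$ and $\delta\ge0$, the point $W$ is a *$(\gamma,\delta)$-well* if $\|W\|_F\le1/\gamma$, $\|\nabla L(W)\|_F\le\delta$, and $\nabla^2L(W')$ has at most $\delta n$ eigenvalues below $\gamma$ whenever $\|W'-W\|_F\le\gamma$.

As in [11], a small fraction of the eigenvalues may be zero or negative. Let $\mathbf H_+$ be obtained from $\mathbf H$ by raising all eigenvalues below $\gamma$ to $\gamma$. The *order parameters* of $W$ are
$$
\pi(W)=(M,Q,S),\qquad Q=\Theta^\top\Theta,\qquad S=\tfrac1n\operatorname{tr}_d\mathbf H_+^{-1}.
$$

For $\kappa\in(0,1)$, let $\mathcal S_\kappa$ be the compact set of symmetric matrices with $\kappa I\preceq S\preceq\kappa^{-1}I$ and $S^{-1}+\nabla^2\ell(u,y)\succeq\kappa I$ for all $u,y$. For $S\in\mathcal S_\kappa$, strong convexity shows that $u+S\nabla\ell(u,y)=\omega$ has a unique solution $u=\operatorname{prox}_S(\omega,y)$, which is Lipschitz in $\omega$. With $D=\nabla^2\ell(u,y)$, put
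$$
\psi_S(\omega,y)=\nabla\ell(u,y),\qquad \Gamma_S(\omega,y)=\partial_\omega\psi_S(\omega,y)=D(I+SD)^{-1}.
$$
The matrix $\Gamma_S$ is symmetric, bounded, and Lipschitz in $\omega$, and $|\psi_S|\le C(1+|\omega|)$. Since $\operatorname{prox}_{S'}(\omega)=\operatorname{prox}_S(\omega+(S-S')\psi_{S'}(\omega))$, we also have
$$
|\psi_S-\psi_{S'}|+\|\Gamma_S-\Gamma_{S'}\|\le C\|S-S'\|(1+|\omega|). \tag{2.2}
$$

**Definition 2.3.** Let $\pi=(M,Q,S)$, with $Q\succeq0$ and $S\in\mathcal S_\kappa$ for some $\kappa$. Evaluate $\psi=\psi_S$ and $\Gamma=\Gamma_S$ at $(M^\top z+h,y)$, where $h\sim N(0,Q)$ is independent of $(z,y)$. We call $\pi$ a *stable solution* if it solves the replica symmetric equations
$$
\mathbb E[z\psi^\top]+\lambda M=0,\qquad Q=\alpha S\,\mathbb E[\psi\psi^\top]S,\qquad \alpha^{-1}S^{-1}=\lambda I+\mathbb E\Gamma, \tag{2.3}
$$
and there is $N\succ0$ such that
$$
\mathcal R(N):=\alpha S\,\mathbb E[\Gamma N\Gamma]S\prec N. \tag{2.4}
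$$

For $r=1$, (2.4) is the replicon condition $\alpha S^2\mathbb E\Gamma^2<1$ of [15, 23]. Let $\Sigma_\kappa$ be the set of solutions of (2.3) with $\|M\|,\|Q\|\le\kappa^{-1}$ and $S\in\mathcal S_\kappa$, for which some $N$ satisfies $\kappa I\preceq N\preceq\kappa^{-1}I$ and $\mathcal R(N)\preceq(1-\kappa)N$. Each $\Sigma_\kappa$ is compact, and their union is the set of stable solutions.

To $\pi\in\Sigma_\kappa$ we attach a variant of the message passing iterations of [2, 5]. For $0\preceq q\preceq Q$ define
$$
\Psi_q(\omega,y)=\mathbb E_{h\sim N(0,Q-q)}\psi_S(\omega+h,y),\qquad 
\mathcal F(q)=\alpha S\,\mathbb E\big[(\Psi_q\Psi_q^\top)(M^\top z+h_q,y)\big]S,
$$
where $h_q\sim N(0,q)$. Let $q_0=0$ and $q_{j+1}=\mathcal F(q_j)$.

**Lemma 2.4.** *The sequence $q_j$ is nondecreasing, and $0\preceq Q-q_j\preceq\kappa^{-3}(1-\kappa)^jI$.*

*Proof.* By conditional Jensen, $\mathcal F$ is monotone, and $\mathcal F(Q)=Q$. The matrix $Q-\mathcal F(q)$ is $\alpha$ times the mean conditional covariance of $S\psi$ given $(z,y,h_q)$. The Gaussian Poincaré inequality gives $Q-\mathcal F(q)\preceq\mathcal R(Q-q)$. Now iterate, using $Q\preceq\kappa^{-2}N$ and the fact that $\mathcal R$ preserves order. ∎

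Starting from $\Theta_0=0$ and $V_{-1}=0$, set
$$
\begin{aligned}
\Omega_j&=ZM+G\Theta_j+V_{j-1}S,\qquad V_j=\Psi_{q_j}(\Omega_j),\\
\Theta_{j+1}&=-\tfrac1dG^\top V_jS+\Theta_j(I-\alpha\lambda S),
\end{aligned} \tag{2.5}
$$
and let $W_j^\pi=\binom M{\Theta_j}$. Each step costs $2r$ queries.

**Definition 2.5.** A *test function* is a Borel function $\varphi(\omega,y)$, with $\omega$ in a Euclidean space of fixed dimension, such that for some constant $C_\varphi$
$$
|\varphi(0,y)|\le C_\varphi,\qquad|\varphi(\omega,y)-\varphi(\omega',y)|\le C_\varphi(1+|\omega|+|\omega'|)|\omega-\omega'|.
$$
A *test family* is a set of test functions with a common constant that is totally bounded in the norm $\sup|\varphi|/(1+|\omega|^2)$.

**Theorem 2.6.** *Assume (A1)–(A3).*

*(a) Fix $\gamma,\varepsilon\in(0,1)$ and a test function $\varphi$. There exist $\delta>0$, $j\in\mathbb N$, and a finite, possibly empty, set $\mathcal N$ of stable solutions with the following property. For large $n$ and every algorithm with at most $\delta n$ queries, with probability at least $1-e^{-\delta n}$, if the output $W$ is a $(\gamma,\delta)$-well, then*
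$$
\|W-W_j^\pi\|_F\le\varepsilon\quad\text{and}\quad|\pi(W)-\pi|\le\varepsilon\qquad\text{for some }\pi\in\mathcal N. \tag{2.6}
$$
*Moreover, with $S$ the order parameter of $W$ and $(x,y)$ a fresh sample,*
$$
\big|\langle\varphi(u_i+Sv_i,y_i)\rangle-\mathbb E_{x,y}\,\varphi(W^\top x,y)\big|\le\varepsilon. \tag{2.7}
$$

*(b) For every stable solution $\pi$ there are $\gamma,C>0$ such that, for all fixed $\delta\in(0,1)$ and $j\ge C\log(2/\delta)$, the point $W_j^\pi$ is a $(\gamma,\delta)$-well w.o.p.*

The proof is completed in Section 4. We first collect the properties of wells that do not involve the algorithm.

### 2.2 Curvature at a well

The weights $D_i$ depend on $G$, so we need random matrix estimates that hold for all weights at once. As in [21], they come from concentration at speed $n^2$. Let $\mathcal C=\{G:\|G\|\le C_0\sqrt n\}$.

**Lemma 2.7.** *Let $\mathcal D_n$ be a set of uniformly bounded families $D=(D_i)_{i\le n}$ of symmetric $r\times r$ matrices. Let $\Phi\ge0$ satisfy, on $\mathcal C\times\mathcal D_n$ and with $C$ independent of $n$,*
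$$
|\Phi(G,D)-\Phi(G',D')|\le C\big(n^{-1}\|G-G'\|_F+\max_i\|D_i-D_i'\|\big).
$$
*Suppose that $\Phi(G,D)\to0$ in probability, uniformly over deterministic $D\in\mathcal D_n$. Then for each $\eta>0$ we have $\sup_D\Phi(G,D)\le\eta$ w.o.p.*

*Proof.* For fixed $D$ and large $n$, the set $\{G\in\mathcal C:\Phi\le\eta/3\}$ has probability at least $1/2$. Any $G\in\mathcal C$ with $\Phi>2\eta/3$ lies at distance at least $c\eta n$ from it. By Gaussian isoperimetry, this has probability at most $e^{-c\eta^2n^2}$. A union bound over a net of $\mathcal D_n$ with $(C/\eta)^{r^2n}$ points finishes the proof. ∎

For an $rd\times rd$ matrix $\mathbf R$, define
$$
K_{li}=\tfrac1n(I_r\otimes g_l)^\top\mathbf R\,(I_r\otimes g_i),\qquad S=\tfrac1n\operatorname{tr}_d\mathbf R,
$$
$$
\Phi[\mathbf R]=\big\langle\|K_{ii}+SD_iK_{ii}-S\|_F\big\rangle+\frac1n\sum_{l\ne i}\|K_{li}\|_F^4 .
$$
On $\mathcal C$, the block matrix $\mathbf K=(K_{li})$ has norm at most $C_0^2\|\mathbf R\|$.

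**Lemma 2.8.** *For $\gamma,\eta>0$ there is $\delta>0$ such that w.o.p. the following holds. If $\max_i\|D_i\|\le\sup\|\nabla^2\ell\|$ and the matrix (2.1) has at most $\delta n$ eigenvalues below $\gamma$, then $\Phi[\mathbf H_+^{-1}]\le\eta$.*

*Proof.* First take $\mathbf R=(\mathbf H-\mathrm i\vartheta)^{-1}$, with $\vartheta>0$ fixed and $D$ deterministic. Let $K^-_{li}$ be the block obtained when sample $i$ is removed from $\mathbf H$. The resolvent identity gives $K_{li}=K_{li}^-(I-D_iK_{ii})$. In particular,
$$
K_{ii}+SD_iK_{ii}-S=(K_{ii}^--S)(I-D_iK_{ii}).
$$
The last factor is bounded on $\mathcal C$. The reduced resolvent is independent of $g_i$ and differs from $\mathbf R$ by a matrix of rank at most $r$. Hence $\mathbb E\|K_{ii}^--S\|\le C_\vartheta n^{-1/2}$, and $\mathbb E\|K_{li}^-\|^4\le C_\vartheta n^{-2}$ for $l\ne i$. Thus $\Phi[\mathbf R]\to0$ in probability, uniformly in $D$.

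When $\|\mathbf K\|$ and $\|S\|$ are bounded, $\Phi$ is Lipschitz for the distance
$$
n^{-1/2}\|\mathbf K-\mathbf K'\|_F+\|S-S'\|+\max_i\|D_i-D_i'\|.
$$
On $\mathcal C$, changing $G$ to $G'$ changes $\mathbf H$, $\mathbf R$ and $\mathbf K$ by at most $C_\vartheta n^{-1/2}\|G-G'\|_F$ in Frobenius norm. Changing $D$ to $D'$ changes them by at most $C_\vartheta\max_i\|D_i-D_i'\|$ in operator norm. Also $\|S-S'\|\le Cn^{-1/2}\|\mathbf R-\mathbf R'\|_F$. Lemma 2.7 therefore gives $\Phi[\mathbf R]\le\eta/3$ for all $D$, w.o.p.

Replacing $\mathbf H$ by $\mathbf H_+$ changes $\mathbf R$ by at most $2\sqrt{\delta n}/\vartheta$ in Frobenius norm, and so changes $\Phi$ by at most $C_\vartheta\sqrt\delta$. Then setting $\vartheta=0$ changes $\Phi$ by at most $C\vartheta$, since $\mathbf H_+\succeq\gamma I$. Choose $\vartheta$ small, and then $\delta$. ∎

**Proposition 2.9.** *For every $\gamma$ there is $\kappa\in(0,\gamma^2]$ with the following property. For each $\eta>0$ there is $\delta>0$ such that, w.o.p., every $(\gamma,\delta)$-well satisfies, with $\Gamma_i=D_i(I+SD_i)^{-1}$:*

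*(a) $S\in\mathcal S_\kappa$;*

*(b) $\|\alpha^{-1}S^{-1}-\lambda I-\langle\Gamma_i\rangle\|\le\eta$;*

*(c) $\alpha S\langle\Gamma_iN\Gamma_i\rangle S\preceq(1-\kappa)N$ for some $N$ with $\kappa I\preceq N\preceq\kappa^{-1}I$.*

*Proof.* We may decrease $\eta$ freely. Assume $\|X\|\le C_0\sqrt n$ and $d/2\le|g_i|^2\le2d$ for all $i$. By interlacing, Lemma 2.8 applies to $\mathbf H$. With $\mathbf R=\mathbf H_+^{-1}$, the matrices $S$ and $K_{ii}$ lie between $cI$ and $CI$. Hence
$$
\big\langle\|S^{-1}+D_i-K_{ii}^{-1}\|\big\rangle\le C\eta. \tag{2.8}
$$

(a) We move a small fraction of the $u_i$ to a prescribed value and test the new Hessian. Fix a unit vector $e\in\mathbb R^r$ and put
$$
w_i=n^{-1/2}\,\mathbf H_+^{-1}(K_{ii}^{-1}e\otimes g_i).
$$
The matrix with columns $w_i$ has norm at most $C$, and $\gamma|w_i|^2\ge5c_1$ for a constant $c_1>0$.

Choose finitely many matrices $D^k=\nabla^2\ell(u^k,y^k)$ that form a $c_1$-net of the range of $\nabla^2\ell$. By continuity there is $p_0>0$ such that, w.o.p., for each $k$ at least $3p_0n$ indices satisfy $\|\nabla^2\ell(u^k,y_i)-D^k\|\le c_1$. Fix $k$. By Markov's inequality and (2.8), a set $J_0$ of at least $p_0n$ of these indices also satisfies
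$$
|u_i|\le C,\qquad\|S^{-1}+D_i-K_{ii}^{-1}\|\le c_1 .
$$

Let $\varrho<p_0$ be a small constant and assume $\eta\le\varrho$. For $J\subset J_0$ put $\mu_l=\sum_{i\in J\setminus\{l\}}\|K_{li}\|_F^2$. We have $\sum_i\|K_{li}\|_F^2\le C$ for each $l$. Averaging over all $J$ of size $\lfloor\varrho n\rfloor$ and using Lemma 2.8, we find one with
$$
\sum_l\mu_l^2\le C(\varrho^2+\varrho\eta)n\le C\varrho^2n .
$$
For small $\varrho$, a union bound shows that w.o.p. $G_JG_J^\top\succeq\frac d4I$ for all row sets of this size. So we can change $\Theta$ by at most $C\sqrt\varrho\le\gamma$ and obtain $u_i'=u^k$ for all $i\in J$. The new weights satisfy $\sum_l\|D_l'-D_l\|^2\le C\varrho n$.

The new block $\mathbf H'$ has at most $\delta n$ eigenvalues below $\gamma$, and $\mathbf H\preceq\mathbf H_+$. Therefore
$$
5c_1|J|-C\delta n\le\sum_{i\in J}w_i^\top\mathbf H'w_i\le\sum_{i\in J}e^\top(K_{ii}^{-1}+D_i'-D_i)e+C\sum_l\mu_l\|D_l'-D_l\|.
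$$
The last term is at most $C\varrho^{3/2}n$. Each term of the preceding sum is at most $e^\top(S^{-1}+D^k)e+2c_1$. Taking $\varrho$ and then $\delta$ small gives $S^{-1}+D^k\succeq2c_1I$. Hence $S^{-1}+\nabla^2\ell\succeq c_1I$ everywhere.

(b) The matrix $\mathbf H\mathbf H_+^{-1}-I$ has bounded norm and rank at most $\delta n$. Applying $\frac1n\operatorname{tr}_d$ gives
$$
\langle D_iK_{ii}\rangle+\lambda S=\tfrac dnI+O(\delta).
$$
By (a) and Lemma 2.8, $\langle D_iK_{ii}\rangle=\langle\Gamma_i\rangle S+O(\eta)$. This proves (b), after rescaling $\eta$.

(c) For $\tau\in(0,1)$, let $S_\tau=\frac1n\operatorname{tr}_d(\mathbf H_++\tau)^{-1}$ and $\Gamma_{i,\tau}=D_i(I+S_\tau D_i)^{-1}$. Since $cI\preceq S_\tau\preceq S$, part (a) holds for $S_\tau$. Lemma 2.8 with parameters $\lambda+\tau$ and $\gamma+\tau$ then gives (b) for $S_\tau$ and $\lambda+\tau$. The matrix
$$
N=\frac{S-S_\tau}{\tau}=\tfrac1n\operatorname{tr}_d\big[\mathbf H_+^{-1}(\mathbf H_++\tau)^{-1}\big]
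$$
lies between $cI$ and $CI$. Subtract the two versions of (b), using $S_\tau^{-1}-S^{-1}=\tau S_\tau^{-1}NS^{-1}$ and $\Gamma_{i,\tau}-\Gamma_i=\tau\Gamma_{i,\tau}N\Gamma_i$. We obtain
$$
N=\alpha S^2+\alpha S\langle\Gamma_iN\Gamma_i\rangle S+O(\tau+\eta/\tau).
$$
As $S^2\succeq cI$, the claim follows by choosing $\tau$ small and then $\eta$ small. ∎

## 3 Gaussian representation of adaptive queries

### 3.1 Innovations

By orthonormalizing the queries and adding dummy ones, we may assume that the algorithm works in $T$ rounds. In round $t$ it asks for $Ga_t$ and then for $G^\top b_t$, where $(a_t)$ and $(b_t)$ are orthonormal families. Let $\Pi_t^a,\Pi_t^b$ be the projections onto the spans of the first $t$ vectors, with the index omitted when $t=T$. A matrix is *explored* if its columns lie in the range of $\Pi^a$ or $\Pi^b$, as appropriate.

Following the conditioning method of [2, 5, 20], we isolate the new part of each answer. We complete it with auxiliary standard Gaussian vectors $\tilde\xi_t,\tilde\zeta_t$, as in [13]:
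$$
\xi_t=(I-\Pi^b_{t-1})Ga_t+\Pi_{t-1}^b\tilde\xi_t,\qquad\zeta_t=(I-\Pi_t^a)G^\top b_t+\Pi_t^a\tilde\zeta_t .
$$
By induction and rotation invariance, the block of $G$ between the two unexplored subspaces remains standard Gaussian given the past. So each of $\xi_1,\zeta_1,\xi_2,\dots$ is standard Gaussian and independent of everything revealed before it. Set
$$
A=\sum_t\xi_ta_t^\top,\qquad B=\sum_t\zeta_tb_t^\top,\qquad p_t=\sum_{s<t}(\zeta_s\cdot a_t)\,b_s .
$$

**Lemma 3.1.** *For $\eta>0$ there is $\delta>0$ such that, if $T\le\delta n$, then w.o.p.*
$$
\|(G-A-B^\top)\Pi^a\|+\|(G^\top-A^\top-B)\Pi^b\|+\Big\|B^\top\Pi^a-\sum_tp_ta_t^\top\Big\|\le\eta\sqrt n, \tag{3.1}
$$
$$
\|\tfrac1nA^\top A-\Pi^a\|+\|\tfrac1dB^\top B-\Pi^b\|\le\eta . \tag{3.2}
$$

*Proof.* We have $b_s^\top Ga_t=\zeta_s\cdot a_t$ for $s<t$, and $b_s^\top Ga_t=b_s\cdot\xi_t$ for $s\ge t$. Define $E_{st}=b_s\cdot\xi_t$ for $s<t$ and $E_{st}=\zeta_s\cdot a_t$ for $s\ge t$. These are coordinates of new Gaussian vectors along orthonormal vectors already known, so they are i.i.d. standard Gaussian. Substitution gives
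$$
(A+B^\top-G)a_t=\sum_sE_{st}b_s,\qquad(A^\top+B-G^\top)b_s=\sum_tE_{st}a_t,
$$
$$
B^\top a_t-p_t=\sum_{s\ge t}E_{st}b_s .
$$
The $T\times T$ matrix $E$ and its triangular part have norm at most $C\sqrt T+\eta\sqrt n/6$ w.o.p. This proves (3.1). Estimate (3.2) is the singular value bound for the Gaussian matrices with columns $\xi_t$ and $\zeta_t$. ∎

### 3.2 Uniform laws of large numbers

Let $\mathcal P_s\subset\mathbb R^n$ be spanned by the columns of $Z$ and by the vectors $\xi_t,b_t$ with $t<s$. This space is known before $\xi_s$ is drawn, and it contains $p_1,\dots,p_s$. For a sequence of vectors $c=(c_t)$ we write $|c|^2=\sum_t|c_t|^2$. The case $s=1$ of the next lemma expresses the Gaussianity of all projections of a low-dimensional Gaussian cloud, see [4].

**Lemma 3.2.** *Fix a test family of functions $\varphi(p,h,y)$ and numbers $R,\eta>0$. There is $\delta>0$ such that, if $T\le\delta n$, then w.o.p.*
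$$
\Big|\Big\langle\varphi\Big(P_i,\sum_{t\ge s}\xi_{ti}c_t,y_i\Big)\Big\rangle-\big\langle\mathbb E_h\,\varphi(P_i,h,y_i)\big\rangle\Big|\le\eta,\qquad h\sim N\Big(0,\sum_{t\ge s}c_tc_t^\top\Big).
$$
*This holds simultaneously for all $\varphi$ in the family, all $s\le T$, all $|c|\le R$, and all $P$ with columns in $\mathcal P_s$ and $\|P\|_n\le R$. For $P=Z$, the second average can be replaced by $\mathbb E\varphi(z,h,y)$.*

*Proof.* Fix $s$, condition on the past, and fix $\varphi,P,c$. The vectors $h_i=\sum_{t\ge s}\xi_{ti}c_t$ are i.i.d. Gaussian, and
$$
|\varphi(P_i,h_i,y_i)-\varphi(P_i,0,y_i)|\le C_\varphi(1+2|P_i|+|h_i|)|h_i|.
$$
Split this difference according to whether $|h_i|\le1+|P_i|$. One part is subgaussian with parameter $O(1+|P_i|)$, and the other is subexponential with bounded parameter. The inequalities of Hoeffding and Bernstein bound the probability of a deviation $\eta/2$ by $4e^{-c'n}$, with $c'$ independent of $T$.

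On $\{\|A\|\le2\sqrt n\}$, both averages are Lipschitz in $P$, $c$ and $\varphi$ for the stated norms. Since $\dim\mathcal P_s\le2T+r_0$, a net with $e^{C'(T+1)}$ points suffices, again with $C'$ independent of $T$. For small $\delta$ we can take a union bound over this net and over $s$.

For the last assertion, apply Bernstein's inequality on the same net to the i.i.d. variables $\mathbb E_h\varphi(z_i,h,y_i)$, which are $O(1+|z_i|^2)$. ∎

**Corollary 3.3.** *Fix $\kappa,R,\eta$ and $\beta\in(0,1)$. If $T\le\delta n$ with $\delta$ small enough, the following hold w.o.p.*

*(a) Let $S\in\mathcal S_\kappa$, let $s,P$ be as in Lemma 3.2, and let $\omega_i=P_i+\sum_{t\ge s}\xi_{ti}\theta_t$ with $|\theta|\le R$. Then*
$$
\sum_{t\ge s}\big|\langle\xi_{ti}\psi_S(\omega_i)\rangle-\langle\partial\psi_S(\omega_i)\rangle\theta_t\big|^2\le\eta^2 .
$$
*The same holds with $\psi_S$ replaced by any of finitely many prescribed maps $\Psi_q$.*

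*(b) If $c_t\in\mathbb R^r$, $|c|\le1$ and $h_i=\sum_t\xi_{ti}c_t$, then $\langle(|h_i|-3/\beta)_+^2\rangle\le\beta^2$.*

*(c) For every $w\in[-1,1]^n$, the $T\times T$ matrix*
$$
F^w=\big(\langle w_i\xi_{ti}\xi_{t'i}\rangle\big)_{t,t'}-\langle w_i\rangle I
$$
*has fewer than $2m$ eigenvalues of modulus greater than $\beta$, where $m=\lceil8/\beta^2\rceil$.*

*Proof.* For (a), pair the sequence inside the norm with a unit sequence $c$. The result is the empirical mean of
$$
h'\cdot\psi_S(p+h)-\operatorname{tr}\Big(\partial\psi_S(p+h)\sum_t\theta_tc_t^\top\Big),\qquad (h,h')=\sum_{t\ge s}\xi_{ti}(\theta_t,c_t).
$$
Its Gaussian mean vanishes by integration by parts. These functions form a test family by (2.2), so Lemma 3.2 applies.

For (b), the Gaussian mean is at most $(\beta/3)^2\,\mathbb E|h|^4\le\beta^2/3$.

If (c) failed, there would be $m$ orthonormal eigenvectors $c^1,\dots,c^m$ whose eigenvalues have the same sign and modulus greater than $\beta$. With $h_i=(\sum_t\xi_{ti}c_t^k)_{k\le m}$, we would get
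$$
\beta<\big|\big\langle w_i(|h_i|^2/m-1)\big\rangle\big|\le\big\langle\,\big||h_i|^2/m-1\big|\,\big\rangle .
$$
The Gaussian mean of the last function is at most $\sqrt{2/m}\le\beta/2$. This contradicts Lemma 3.2. ∎

We call the eigenvectors counted in (c) *exceptional*.

## 4 Identification of the reachable wells

In this section we work on the events of Section 3 and assume $|n/d-\alpha|\le\eta$. Only finitely many test families occur, and they are all fixed before $\delta$ is chosen.

### 4.1 Loss of memory

By appending $2r$ queries, we arrange that the matrices $\Theta$ and $V$ of the output are explored.

**Proposition 4.1.** *For every $\gamma$ there are $C,\eta_0>0$ with the following property. For $\eta\le\eta_0$ there is $\delta>0$ such that, if $T\le\delta n$, then w.o.p., whenever the output is a $(\gamma,\delta)$-well,*
$$
\|U+VS-ZM-A\Theta\|_n+\|\Theta+\tfrac1dBVS\|_F\le C\eta . \tag{4.1}
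$$

*Proof.* Take $\kappa$ and $N$ from Proposition 2.9, and let $\delta\le\eta$. Let $\Omega=U+VS$ have rows $\omega_i$. Then $v_i=\psi(\omega_i)$ and $\Gamma_i=\Gamma(\omega_i)$, where $\psi=\psi_S$ and $\Gamma=\Gamma_S$. Write $\Theta=\sum_ta_t\theta_t^\top$ and define the *memory coefficients*
$$
f_t=-\alpha S\big(\langle\xi_{ti}v_i\rangle-\langle\Gamma_i\rangle\theta_t\big)\in\mathbb R^r. \tag{4.2}
$$
By (3.2), $|f|\le C$.

*Step 1: a triangular system.* Approximate criticality and (3.1) give $\frac1nA^\top V=-\lambda\Theta-\frac1nBV+O(\eta)$. Together with Proposition 2.9(b), this yields
$$
\sum_ta_tf_t^\top=-\alpha\big(\tfrac1nA^\top V-\Theta\langle\Gamma_i\rangle\big)S=\Theta+\tfrac1dBVS+O(\eta). \tag{4.3}
$$
Apply $B^\top$, and use Lemma 3.1 and $U=ZM+A\Theta+B^\top\Theta+O(\eta)$. We get
$$
\Omega=ZM+A\Theta+\sum_tp_tf_t^\top+O(\eta). \tag{4.4}
$$
It is therefore enough to prove $|f|\le C\eta$. Set
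$$
\sigma_s^2=\sum_{t\ge s}f_t^\top N^{-1}f_t,\qquad\Omega^s=ZM+A\Theta+\sum_{t\le s}p_tf_t^\top,\qquad\Delta=\Omega-\Omega^s .
$$
Note that $\sigma_{T+1}=0$. By (4.4) and Lemma 3.1,
$$
\|\Delta N^{-1/2}\|_n\le\alpha^{-1/2}\sigma_{s+1}+C\eta . \tag{4.5}
$$
The matrix $\Omega^s-\sum_{t\ge s}\xi_t\theta_t^\top$ has bounded norm, and its columns lie in $\mathcal P_s$. Hence Corollary 3.3(a) applies to $\Omega^s$. Subtracting its conclusion from (4.2), we obtain for $t\ge s$
$$
f_t=-\alpha S\Big(\big\langle\xi_{ti}[\psi(\omega_i)-\psi(\omega_i^s)]\big\rangle-\big\langle\Gamma(\omega_i)-\Gamma(\omega_i^s)\big\rangle\theta_t\Big)+\mathrm{err}_t, \tag{4.6}
$$
with $|\mathrm{err}|\le C\eta$. Since $\psi$ and $\Gamma$ are Lipschitz, (4.5) and (4.6) imply
$$
\sigma_s\le C(\sigma_{s+1}+\eta). \tag{4.7}
$$
We shall use (4.7) at only boundedly many times.

*Step 2: a finite measure on the time axis.* Let $\beta>0$ be a small constant, to be fixed in Step 3. Until then, constants do not depend on $\beta$. The matrices $\Lambda_i=\alpha S\Gamma_iN\Gamma_iS$ are bounded. Apply Corollary 3.3(c) to their $r^2$ entries, rescaled to $[-1,1]$.

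Let $\Pi$ be the projection of $\mathbb R^T$ onto the span of the resulting exceptional eigenvectors and of the $r$ coordinate sequences of $\theta$. The measure
$$
\nu(J)=\sum_{t\in J}\Pi_{tt}
$$
has total mass at most $2mr^2+r$, whatever the value of $T$. Call an interval $J$ *light* if $\nu(J)\le\beta^2$.

If $J$ is light, the restriction of $\Pi$ to vectors supported in $J$ has norm at most $\beta$. Hence $\sum_{t\in J}|\theta_t|^2\le C\beta^2$. Also, the $J\times J$ submatrix of each of the $r^2$ matrices $F^w$ has norm at most $\beta+3\beta^2$. Let $c$ be supported in $J$ with $\sum_tc_t^\top Nc_t=1$, and put $h_i=\sum_t\xi_{ti}c_t$. Proposition 2.9(c) then gives
$$
\langle h_i^\top\Lambda_ih_i\rangle\le\sum_tc_t^\top\langle\Lambda_i\rangle c_t+C\beta\le1-\kappa+C\beta . \tag{4.8}
$$

Scan $\{1,\dots,T\}$ from the left. Take a maximal light interval, possibly empty, then the next index as a singleton, and repeat. Each such pair has mass greater than $\beta^2$. This partitions time into at most $k_0=2(2mr^2+r)/\beta^2+1$ pieces, each of which is light or a singleton.

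*Step 3: contraction on light intervals.* Let $J=[s,s']$ be light, and suppose $\sigma_{s+1}+\eta\le\beta^2$. Choose $c$ as above such that
$$
\sum_tc_t\cdot f_t=\Big(\sum_{t\in J}f_t^\top N^{-1}f_t\Big)^{1/2}.
$$
Taylor's formula gives $|\psi(\omega_i)-\psi(\omega_i^s)-\Gamma_i\Delta_i|\le C\min(|\Delta_i|,|\Delta_i|^2)$. So (4.6) implies
$$
\sum_tc_t\cdot f_t\le\alpha\big|\langle\Gamma_iSh_i\cdot\Delta_i\rangle\big|+C\big\langle|h_i|\min(|\Delta_i|,|\Delta_i|^2)\big\rangle+C\beta\|\Delta\|_n+C\eta .
$$
By Cauchy–Schwarz, (4.5) and (4.8), the first term is at most
$$
\sqrt\alpha\,\langle h_i^\top\Lambda_ih_i\rangle^{1/2}\|\Delta N^{-1/2}\|_n\le(1-\kappa/2+C\beta)\sigma_{s+1}+C\eta .
$$
By Corollary 3.3(b), the second term is at most $C\beta^{-1}\|\Delta\|_n^2+C\beta\|\Delta\|_n$. This is at most $C\beta\|\Delta\|_n$, because $\|\Delta\|_n\le C\beta^2$. We now fix $\beta$ small enough, depending only on $\gamma$ and the model, and obtain
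$$
\sigma_s\le(1-\kappa/4)\,\sigma_{s+1}+\sigma_{s'+1}+C\eta . \tag{4.9}
$$

*Step 4: continuation backwards in time.* On a light piece with right endpoint $s'$, downward induction in (4.9) gives
$$
\sigma_s\le\tfrac4\kappa(\sigma_{s'+1}+C\eta)
$$
throughout the piece, provided that the right-hand side is at most $\beta^2-\eta$. On a singleton we use (4.7). Thus crossing one piece multiplies $\sigma+\eta$ by at most a constant $C_1$. If $C_1^{k_0}\eta\le\beta^2$, the smallness condition holds at every stage. Therefore $\sigma_1\le C_1^{k_0}\eta$. ∎

**Remark 4.2.** In the physics of aging, long-term memory is tied to marginality [7]. Proposition 4.1 proves an implication of this kind without a limiting dynamics. The partition in Step 2 adapts the classical argument for the quasinilpotence of Volterra operators, see [10].

### 4.2 Comparison with message passing

Fix $\pi=(M,Q,S)\in\Sigma_\kappa$ and $j$. Append queries so that the matrices $\Theta_k,V_k$ of (2.5) are explored for $k\le j$. Let $\varepsilon_1>0$. We write $\approx$ for equality up to an error that tends to zero with $(\eta,\varepsilon_1)$. For fixed $\gamma$ and $j$, this error is uniform in $n$ and in $\pi\in\Sigma_\kappa$.

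**Lemma 4.3.** *For $k\le j$,*
$$
\Theta_k\approx-\tfrac1dBV_{k-1}S,\qquad\Omega_k\approx ZM+A\Theta_k,\qquad\Theta_k^\top\Theta_k\approx q_k,
$$
*and $\Theta_{k-1}^\top\Theta_k\approx q_{k-1}$ if $k\ge1$. If $W$ is a well as in Proposition 4.1 and $|\pi(W)-\pi|\le\varepsilon_1$, then also $\Theta_k^\top\Theta\approx q_k$.*

*Proof.* Suppose that $q\preceq q'\preceq Q$, and that explored matrices $\Xi,\Xi'$ satisfy $\Xi^\top\Xi\approx\Xi^\top\Xi'\approx q$ and $\Xi'^\top\Xi'\approx q'$. Then
$$
\tfrac\alpha nS\,\Psi_q(ZM+A\Xi)^\top\Psi_{q'}(ZM+A\Xi')\,S\approx\mathcal F(q). \tag{4.10}
$$
Indeed, Gaussian means of test functions are uniformly $1/2$-Hölder in the covariance on bounded sets. By Lemma 3.2 we may therefore replace the rows of $(A\Xi,A\Xi')$ by $(h,h+h')$, with $h\sim N(0,q)$ and $h'\sim N(0,q'-q)$ independent. Integrating over $h'$ turns $\Psi_{q'}$ into $\Psi_q$.

We argue by induction, the case $k=0$ being trivial. The first relation implies the second, since
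$$
G\Theta_k\approx A\Theta_k+B^\top\Theta_k\approx A\Theta_k-V_{k-1}S .
$$
Hence $V_k\approx\Psi_{q_k}(ZM+A\Theta_k)$. Corollary 3.3(a) with $s=1$, Lemma 3.2 and (2.3) give
$$
\tfrac1nA^\top V_k\approx\Theta_k\,\mathbb E\Gamma=\Theta_k(\alpha^{-1}S^{-1}-\lambda I).
$$
Substituting $\frac1dG^\top V_k\approx\frac1d(A^\top+B)V_k$ into (2.5) yields $\Theta_{k+1}\approx-\frac1dBV_kS$.

For bounded explored $V',V''$, estimate (3.2) shows that
$$
(\tfrac1dBV'S)^\top(\tfrac1dBV''S)\approx\tfrac\alpha nSV'^\top V''S .
$$
The remaining relations at step $k+1$ now follow from (4.10), applied to the pairs $(\Theta_k,\Theta_k)$, $(\Theta_{k-1},\Theta_k)$ and $(\Theta_k,\Theta)$. The second pair is not needed when $k=0$. For the third we take $q'=Q$ and use (4.1) and (2.2), which give $V\approx\Psi_Q(ZM+A\Theta)$ and $\Theta\approx-\frac1dBVS$. ∎

*Proof of Theorem 2.6(a).* Take $\kappa$ from Proposition 2.9. Suppose that the output is a well, with order parameters $(M,Q,S)$. Approximate criticality in $M$ gives the first identity below, and (4.1) with (3.2) gives the second:
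$$
\langle z_iv_i^\top\rangle+\lambda M=O(\eta),\qquad Q=\alpha S\langle v_iv_i^\top\rangle S+O(\eta).
$$
By (4.1) and Lemma 3.2, empirical means of test functions of $(z_i,u_i+Sv_i,y_i)$ are within $O(\eta)$ of their means at $(z,M^\top z+h,y)$, where $h\sim N(0,Q)$. The pair $(M^\top z+h,y)$ has the law of $(W^\top x,y)$, so (2.7) follows.

Combining these facts with Proposition 2.9(b) and (c), we see that $(M,Q,S,N)$ satisfies (2.3) and $\mathcal R(N)\preceq(1-\kappa)N$ up to $O(\eta)$. This tuple lies in a fixed compact set, on which the relations are continuous. Hence $\operatorname{dist}(\pi(W),\Sigma_\kappa)\to0$ as $\eta\to0$, uniformly in $n$. If $\Sigma_\kappa$ is empty, the output cannot be a well once $\eta$ is small.

Otherwise, we choose the parameters in the following order.

1. By Lemma 2.4, choose $j$ such that $\operatorname{tr}(Q-q_j)\le\varepsilon^2/8$ on $\Sigma_\kappa$.
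2. Choose $\varepsilon_1\le\varepsilon/2$ so small that, for $\eta\le\varepsilon_1$, Lemma 4.3 gives $\|\Theta-\Theta_j\|_F^2\le\operatorname{tr}(Q-q_j)+\varepsilon^2/8$.
3. Let $\mathcal N$ be a finite $(\varepsilon_1/2)$-net of $\Sigma_\kappa$.
4. Choose $\eta\le\varepsilon_1$ so small that (2.7) holds and $\operatorname{dist}(\pi(W),\Sigma_\kappa)\le\varepsilon_1/2$.

Append the queries of (2.5) for all $\pi\in\mathcal N$. Their number does not depend on $n$. Then (2.6) holds w.o.p. for small $\delta$. Finally, decrease $\delta$ so that the failure probability is at most $e^{-\delta n}$. ∎

### 4.3 Every stable solution gives a well

We need a converse to Proposition 2.9. It is a version, uniform in the weights, of one half of the variational formulas for spectral edges that go back to Lehner [12].

**Lemma 4.4.** *Fix $S\succ0$ and $\kappa,\gamma,\delta>0$. W.o.p., the matrix (2.1) has at most $\delta n$ eigenvalues below $\gamma$ for all weights such that $\max_i\|D_i\|\le\sup\|\nabla^2\ell\|$, $S^{-1}+D_i\succeq\kappa I$, and*
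$$
\lambda I+\langle D_i(I+SD_i)^{-1}\rangle-\alpha^{-1}S^{-1}\succeq4\gamma I. \tag{4.11}
$$

*Proof.* First let $D$ be deterministic, and put $\Gamma_i=D_i(I+SD_i)^{-1}$. Minimizing over $e\in\mathbb R^r$ shows that
$$
(h+e)^\top D_i(h+e)+e^\top S^{-1}e\ge h^\top\Gamma_ih .
$$
Consider any algorithm with $o(n)$ queries and an explored matrix $\Xi=\sum_ta_tc_t^\top$ with $\|\Xi\|_F=1$. Apply this inequality to the rows $h_i,e_i$ of $A\Xi$ and $B^\top\Xi$. By Lemma 3.1, the quadratic form of $\mathbf H$ at $\Xi$ is at least
$$
\lambda+\langle h_i^\top\Gamma_ih_i\rangle-\alpha^{-1}\sum_tc_t^\top S^{-1}c_t-C\eta .
$$
Apply Corollary 3.3(c) to the entries of $\Gamma_i$. Require each coordinate sequence of $c$ to be orthogonal to the exceptional eigenvectors. This imposes at most $m_0=2mr^3$ linear conditions. Under them, the form is at least $4\gamma-C(\beta+\eta)\ge3\gamma$ for small $\beta,\eta$.

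Now let the algorithm apply $(I-\mathbf H/C)^{\lceil\log^2n\rceil}$ to $m_0+1$ Gaussian vectors, where $C\ge2\|\mathbf H\|$ on $\mathcal C$, and then explore the results. This takes $O(\log^2n)$ queries. Let $\lambda_*$ be the $(m_0+1)$-th smallest eigenvalue of $\mathbf H$.

With probability tending to one, the starting block has norm at most $n$, and its projection onto the lowest $m_0+1$ eigenvectors has least singular value at least $1/n$. Every unit vector in the final span then has mass $o(1)$ on eigenvalues above $\lambda_*+\gamma/2$. So the form is at most $\lambda_*+\gamma$ on the unit sphere of a space of dimension $m_0+1$. Some vector on this sphere satisfies the $m_0$ conditions. Hence $\lambda_*\ge2\gamma$ with probability tending to one, uniformly in $D$.

Finally, apply Lemma 2.7 to $\Phi=\frac1n\operatorname{tr}\chi(\mathbf H)$, where $\chi:\mathbb R\to[0,1]$ is Lipschitz, equals $1$ below $\gamma$, and vanishes above $2\gamma$. The required Lipschitz bound follows from the Hoffman–Wielandt inequality. ∎

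*Proof of Theorem 2.6(b).* Let $\pi\in\Sigma_\kappa$ and $\epsilon_j=(1-\kappa)^{j/2}$. Lemmas 2.4 and 4.3, with $\eta$ small depending on $j$, give w.o.p.
$$
\|\Theta_{j+1}-\Theta_j\|_F+\|V_j-V_{j-1}\|_n\le C\epsilon_j .
$$
The bound on the second term uses (3.2). Also $|\Psi_{q_j}-\psi_S|\le C\epsilon_j$. Therefore
$$
XW_j^\pi=\Omega_j-V_{j-1}S=\operatorname{prox}_S(\Omega_j)+O(\epsilon_j),\qquad\nabla\ell(XW_j^\pi)=V_j+O(\epsilon_j).
$$
The recursion (2.5) gives $\frac1nG^\top V_j+\lambda\Theta_j=O(\epsilon_j)$. Lemma 3.2 and the first equation of (2.3) give $\frac1nZ^\top V_j+\lambda M=O(\epsilon_j)$. Thus $\|\nabla L(W_j^\pi)\|_F\le C\epsilon_j$. Moreover, $\|W_j^\pi\|_F\le C$.

For the Hessian, let $D=\nabla^2\ell(\operatorname{prox}_S(M^\top z+h,y),y)$ and $S'=S+\tau N$. The matrix
$$
\lambda I+\mathbb E[D(I+S'D)^{-1}]-\alpha^{-1}S'^{-1}
$$
vanishes at $\tau=0$. Its derivative there is $\alpha^{-1}S^{-1}(N-\mathcal R(N))S^{-1}\succ0$. Fix a small $\tau>0$ for which it is at least $c_0I$, with $c_0>0$, and $S'\in\mathcal S_{\kappa/2}$.

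At any point within distance $\gamma$ of $W_j^\pi$, the empirical version of this matrix differs from it by at most $C(\gamma+\epsilon_j)$, with $C$ independent of $\gamma$. So (4.11) holds with $S'$ for small $\gamma$ and large $j$. Apply Lemma 4.4 with $\delta/2$. By interlacing, the full Hessian has at most $rr_0$ further eigenvalues below $\gamma$. ∎

### 4.4 Consequences for training

The two parts of Theorem 2.6 combine into an exact criterion.

**Corollary 4.5.** *If a stable solution exists, then for some $\gamma>0$ and every $\delta\in(0,1)$, a $(\gamma,\delta)$-well can be found w.o.p. with $O(\log(2/\delta))$ queries. If none exists, then for every $\gamma$ there is $\delta>0$ such that, for large $n$, any algorithm with $\delta n$ queries finds a $(\gamma,\delta)$-well with probability at most $e^{-\delta n}$.*

**Remark 4.6.** The points $W_j^\pi$ do not depend on the algorithm. By a union bound, (2.6) holds simultaneously for $e^{\delta n/2}$ runs with different seeds, optimizers and stopping times. If the stable solution is unique, all the wells found by these runs lie within $2\varepsilon$ of each other.

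**Remark 4.7.** The vectors $u_i+Sv_i$ are the approximate leave-one-out predictions known from convex problems [8, 17]. By (2.7), they estimate the test error consistently at every reachable well, with no convexity of the loss.

**Corollary 4.8.** *Suppose that $\lambda>0$ and that $\nabla\ell$ is bounded. Run gradient descent with a small fixed step size $\tau$, from a bounded initial point independent of the data. For small $\gamma$ and any $\varepsilon\in(0,1)$, take $\delta,j,\mathcal N$ from Theorem 2.6(a). Then w.o.p. all but $C/(\tau\delta^2)$ of the first $\delta n/(2r)$ iterates have gradient norm at most $\delta$. Each such iterate satisfies at least one of the following:*

- *it is within $\varepsilon$ of $W_j^\pi$ for some $\pi\in\mathcal N$;*
- *it is within $\gamma$ of a point where the Hessian has more than $\delta n$ eigenvalues below $\gamma$.*

*Proof.* If $\|X\|\le C_0\sqrt n$, then $\|W_{t+1}\|_F\le(1-\tau\lambda)\|W_t\|_F+C\tau$. The iterates therefore stay in a fixed ball, on which $L$ has bounded oscillation. The descent inequality gives $\frac\tau2\sum_t\|\nabla L(W_t)\|_F^2\le C$. Apply Theorem 2.6(a) to each iterate and take a union bound. ∎

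For sign-symmetric problems such as phase retrieval, no algorithm in our class reaches an uninformative well away from the origin.

**Corollary 4.9.** *Suppose that $\ell(-u,y)=\ell(u,y)$. For all $\gamma,\varepsilon$ there are $c,\delta>0$ such that, w.o.p., a $(\gamma,\delta)$-well found with $\delta n$ queries satisfies $\|W\|_F\le\varepsilon$ or $\|M\|_F\ge c$.*

*Proof.* The map $\psi_S$ is odd. For a stable solution with $M=0$ this gives $\mathcal F(0)=0$, so $q_j=0$ for all $j$. Lemma 2.4 then forces $Q=0$. By compactness, $Q\to0$ as $M\to0$ within $\Sigma_\kappa$. Apply (2.6) with a sufficiently small tolerance, recalling that $\mathcal N\subset\Sigma_\kappa$ and that $\kappa$ depends only on $\gamma$. ∎

## 5 A periodic loss with random labels

We finish with a model in which the criterion is explicit and the obstruction is algorithmic, since wells provably exist. Take $r=1$, $r_0=0$, $\lambda>0$, labels uniform on $[0,2\pi]$, and
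$$
\ell(u,y)=1-\cos(u-y).
$$
There is no hidden subspace, so the algorithm receives no side information.

### 5.1 The threshold

**Proposition 5.1.** *A stable solution exists if and only if*
$$
\lambda>\lambda_c(\alpha):=\frac{\alpha+1}{\alpha\sqrt{2\alpha+1}} .
$$
*It is then unique, with $S=1/(\alpha\lambda)$ and $Q=1/(2\alpha\lambda^2)$.*

*Proof.* We have $S\in\bigcup_\kappa\mathcal S_\kappa$ exactly when $0<S<1$. The angle $\phi=\operatorname{prox}_S(h,y)-y$ solves $\phi+S\sin\phi=h-y$. The right-hand side is uniform modulo $2\pi$, so $\phi$ has density $(1+S\cos\phi)/(2\pi)$ on the circle. Since $\psi=\sin\phi$ and $\Gamma=\cos\phi/(1+S\cos\phi)$,
$$
\mathbb E\Gamma=0,\qquad\mathbb E\psi^2=\tfrac12,\qquad S^2\,\mathbb E\Gamma^2=(1-S^2)^{-1/2}-1 .
$$
Equations (2.3) give the stated values. Condition (2.4) becomes $S<\sqrt{2\alpha+1}/(\alpha+1)$. ∎

### 5.2 Wells that require linearly many queries

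**Proposition 5.2.** *Let $\alpha$ be sufficiently large, and let $\lambda\in(0,\lambda_c(\alpha))$ be sufficiently small depending on $\alpha$. There is $\gamma>0$ such that, w.o.p., every global minimizer of $L$ is a $(\gamma,0)$-well.*

*Proof.* Let $L_0(W)=\langle1-\cos(u_i-y_i)\rangle$. By the singular value bounds and a union bound, there is an absolute constant $b_0\in(0,1)$ such that, for large $\alpha$, w.o.p.
$$
\tfrac34nI\preceq X^\top X\preceq4nI,\qquad\|X_J\|^2\le n/16\quad\text{for all row sets with }|J|\le b_0n .
$$
If $L_0(W)\le b_0/2$, then $\cos(u_i-y_i)\ge1/2$ outside such a set $J$. Hence
$$
\nabla^2L(W)\succeq\tfrac1n\big(\tfrac12X^\top X-\tfrac32X_J^\top X_J\big)\succeq\tfrac14I .
$$
As $L_0$ is $2$-Lipschitz, it suffices to prove $\min L\le b_0/4$. We can then take $\gamma=\min(b_0/8,\sqrt\lambda)$.

Let $\mathcal E_W$ be the event that $1-\cos(u_i-y_i)\le b_0/16$ for every $i$. It has probability $p^n$, for an absolute constant $p\in(0,1)$. Put $t=b_0/32$ and $\vartheta=t^2/4$. Choose $\rho$ so large that a Gaussian of variance at least $\rho^2$ has density at most $(1+\vartheta)/(2\pi)$ modulo $2\pi$.

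Modulo $2\pi$, the variable $u_i-y_i$ is uniform and independent of $x_i$. Therefore
$$
\mathbb P(\mathcal E_W\cap\mathcal E_{W'})\le p^{2n}(1+\vartheta)^n\qquad\text{if }|W-W'|\ge\rho .
$$
For large $n$, the ball of radius $R=\rho p^{-2\alpha}$ contains at least $(R/\rho)^d\ge p^{-n}$ points that are $\rho$-separated. Let $L_*=\min_{|W|\le R}L_0(W)$. The second moment method gives
$$
\mathbb P(L_*\le b_0/16)\ge\tfrac12e^{-\vartheta n}.
$$

Replacing one sample changes $L_*$ by at most $2/n$. McDiarmid's inequality gives $\mathbb P(|L_*-\mathbb EL_*|\ge t)\le2e^{-nt^2/2}$. Comparing the two bounds shows that $\mathbb EL_*\le b_0/16+t$ for large $n$, so $L_*\le b_0/8$ w.o.p. It remains to take $\lambda\le b_0/(4R^2)$. ∎

In this regime, $d$ queries reveal the data and allow a well to be found by exhaustive search. By Corollary 4.5, $\delta n$ queries succeed with probability at most $e^{-\delta n}$. The query complexity of finding a well is therefore $\Theta(n)$, and the number of queries in Theorem 2.6(a) has the optimal order.
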